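# Locally Action-Minimizing Momentum Flows on Smooth Convex Losses with Vanishing Curvature: the Optimal Rate Exponent Is 4/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** On quadratic losses, Nesterov's path is a saddle point of its action over long intervals, and the constant dampings that restore minimality do not accelerate. Zhang, Orvieto and Daneshmand suggested that this conflict disappears when the curvature vanishes at the solution. We determine how far it does, for the Euclidean flows $\ddot X+\gamma(t)\dot X+\nabla f(X)=0$ with continuous $\gamma\ge0$, on $C^\infty$ convex losses whose Hessian vanishes at a minimizer. For $0<\theta<1/3$, and also for $\theta=1/3$ on polynomials, the damping $c(1+t)^{-\theta}$ gives the rate $t^{-1-\theta}$ along paths that eventually minimize the action locally. No damping improves on the exponent $4/3$. Given $a\in(4/3,2]$ and $\epsilon>0$, there is a bivariate polynomial in the class on which, for every damping and outside a null set of initial data, error $O(t^{-a})$ forces $T^{a/4-\epsilon}$ conjugate points before time $T$, for arbitrarily large $T$. An explicit damping attains error $O(t^{-a})$ with $O(T^{a/4})$ conjugate points on all polynomials in the class.

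## 1 Introduction

Let $f\in C^\infty(\mathbb R^d,\mathbb R)$ be convex with a minimizer, and consider the problem of finding
$$x^*\in\arg\min_{x\in\mathbb R^d}f(x).\tag{P}$$
We normalize $x^*=0$ and $f(x^*)=0$, so that $f(x)$ is the error at $x$.

**Momentum flows and their action.** Gradient flow solves (P) at the rate $O(t^{-1})$. The method of Nesterov (1983) is modeled by
$$\ddot X+\gamma(t)\dot X+\nabla f(X)=0\tag{1}$$
with $\gamma(t)=r/t$ and $r\ge3$, which has rate $O(t^{-2})$ (Su et al., 2016). Eq. (1) is the Euler–Lagrange equation of the action
$$J[Y]=\int_{t_1}^{t_2}w(t)\Big(\tfrac12\|\dot Y\|^2-f(Y)\Big)dt,\qquad w(t)=\exp\int_1^t\gamma .$$
Every Euclidean Bregman Lagrangian (Wibisono et al., 2016) takes this form after a change of time. Indeed, $\frac12\mu_1(t)\|\dot Y\|^2-\mu_2(t)f(Y)$ has weight $w=\sqrt{\mu_1\mu_2}$ in the time $\int\sqrt{\mu_2/\mu_1}$. All our rates refer to the clock of (1), and we assume $\gamma\ge0$.

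**Minimality versus acceleration.** Zhang et al. (2021) proved that, on quadratics, Nesterov's path is a saddle point of $J$ once $t_2-t_1$ is large. A constant damping gives minimality on all intervals only if it is too strong to accelerate. They took this as evidence that action minimization cannot explain acceleration. Their Section 3.4 conjectures one exception: if the curvature vanishes at the solution, as for polynomial losses of high degree, Nesterov's path should minimize the action after some time.

**What is known under vanishing curvature.** Morteza and Wright (2026) disproved the conjecture for the damping $3/t$. On $\|x\|^p/p$ with $p\ge2$, a nonconstant path started from rest is eventually a local minimizer exactly when $p=4$. On such losses, however, a larger $r$ can help. For integer $r\ge10$ and large $p$, the path on $|x|^p/p$ is a stable radial solution of the Lane–Emden equation in dimension $r+1$ (Farina, 2007). These results leave open whether some damping makes the conjecture true on general losses, and at what cost in speed.

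**Our contributions.** For even $p\ge4$, let $\mathcal F_p$ be the class of convex $C^\infty$ losses, in any dimension, with $f(x)=O(\|x\|^p)$ near the minimizer $0$. The class $\mathcal F_4$ consists exactly of the losses with $\nabla^2f(0)=0$, since $f\ge0$ then rules out a cubic Taylor term. Put
$$a_*=\frac{2p}{p+2},\qquad\theta_*=a_*-1=\frac{p-2}{p+2}.$$
For $p=4$ these are $4/3$ and $1/3$.

1. In Sec. 3 we show that minimality is compatible with some acceleration on $\mathcal F_p$. For $0<\theta<\theta_*$, and for $\theta=\theta_*$ on polynomials, every path with damping $c(1+t)^{-\theta}$ is eventually a local minimizer and has rate $t^{-1-\theta}$. For a start from rest and large $c$, minimality holds from time zero. For $a\in(a_*,2]$, we also construct a damping with rate $t^{-a}$ and $O(T^{a/p})$ conjugate points on the polynomials in $\mathcal F_p$.
2. In Sec. 4 we prove our main result, a lower bound for **every** damping on the polynomials $(x^2+y^{2k})^{p/2}$. As $k\to\infty$, it shows that both exponents $a_*$ and $a/p$ are optimal. In particular, on $(x^2+y^6)^2$ and for each $r\ge3$, almost every path with damping $r/t$ fails to be eventually minimizing.
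3. In Sec. 5 we discuss what these results mean for the variational interpretation, and what remains open.

## 2 Background on the second variation and on convergence rates

A *damping* is a continuous function $\gamma:(0,\infty)\to[0,\infty)$, so $w$ is nondecreasing. The energy $E=\frac12\|\dot X\|^2+f(X)$ satisfies $\dot E=-\gamma\|\dot X\|^2$. Hence every $(X(1),\dot X(1))\in\mathbb R^{2d}$ determines a solution on $[1,\infty)$. *Almost every solution* refers to Lebesgue measure on these data. A solution *starts from rest* if it is defined for $t>0$ and extends to a $C^1$ curve on $[0,\infty)$ with $\dot X(0)=0$.

**Second variation.** On $I=[t_1,t_2]$, the second derivative of $J$ at a curve $Y$ is
$$Q_I[h]=\int_Iw\big(\|\dot h\|^2-\langle\nabla^2f(Y)h,h\rangle\big)dt,\qquad h\in H^1_0(I,\mathbb R^d).$$
Local minimality with fixed endpoints requires $Q_I\ge0$. Following Morteza and Wright (2026), a solution is *eventually minimizing* if it is a local minimizer on every compact interval after some time. Our statements hold whether "local" refers to the $C^0$, $H^1$ or $C^1$ norm.

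**Conjugate points.** Along a solution, the Morse index $\operatorname{ind}(I)$ is the largest dimension of a subspace on which $Q_I$ is negative definite. It equals the number of points of $(t_1,t_2)$ conjugate to $t_1$, with multiplicity (Morse, 1934). Our proofs use only the definition. We write
$$m(T)=\operatorname{ind}([1,T]).$$
Requiring $h$ to vanish at one time imposes $d$ linear conditions. So adjacent intervals satisfy
$$\operatorname{ind}(I_1)+\operatorname{ind}(I_2)\le\operatorname{ind}(I_1\cup I_2)\le\operatorname{ind}(I_1)+\operatorname{ind}(I_2)+d.\tag{2}$$
In particular, $m$ is bounded along an eventually minimizing solution. We use two standard criteria for positivity.

**Lemma 1 (Poincaré and Hardy criteria).**

*(a) If $|I|^2\|\nabla^2f(Y)\|\le1$ on $I$, then $Q_I\ge0$.*

*(b) If $\gamma\in C^1(I)$ and $\|\nabla^2f(Y)\|<\gamma^2/4+\dot\gamma/2$ on $I$, then $Q_I$ is positive definite.*

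*Proof.* For (a), write $h(t)=-\int_t^{t_2}\dot h$. As $w$ is nondecreasing, $w(t)\|h(t)\|^2\le|I|\int_Iw\|\dot h\|^2$. Now integrate over $I$. For (b), integration by parts gives
$$0\le\int_Iw\big\|\dot h+\tfrac\gamma2h\big\|^2=\int_Iw\Big(\|\dot h\|^2-\big(\tfrac{\gamma^2}4+\tfrac{\dot\gamma}2\big)\|h\|^2\Big).\qquad\square$$

**Convergence rates.** The next two lemmas follow the Lyapunov analyses of Su et al. (2016) and Attouch and Cabot (2017). They hold for every loss in (P). We give the proofs because we need to control the constants.

**Lemma 2 (Lyapunov function).** *Suppose $\Gamma>0$ and $A$ are $C^1$ on $[t_0,\infty)$, with*
$$\dot\Gamma=\gamma\Gamma-1,\qquad A\ge\Gamma^2,\qquad\dot A\le\Gamma,\qquad\gamma A\ge\Gamma+\dot A/2.$$
*Then $V=Af(X)+\frac12\|X+\Gamma\dot X\|^2+\frac12(A-\Gamma^2)\|\dot X\|^2$ satisfies*
$$\dot V\le-(\Gamma-\dot A)f(X)-(\gamma A-\Gamma-\dot A/2)\|\dot X\|^2\le0.\tag{3}$$
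*For $t\ge t_0$ we have $f(X(t))\le V(t_0)/A(t)$ and $\|X(t)\|\le\max\{\|X(t_0)\|,\sqrt{2V(t_0)}\}$.*

*Proof.* Since $V=AE+\frac12\|X\|^2+\Gamma\langle X,\dot X\rangle$,
$$\dot V=\dot AE-\gamma A\|\dot X\|^2+\Gamma\|\dot X\|^2-\Gamma\langle X,\nabla f(X)\rangle.$$
Convexity gives $\langle X,\nabla f(X)\rangle\ge f(X)$, which proves (3) and the rate. The bound on $\|X\|$ follows from $\Gamma\langle X,\dot X\rangle\le\|X\|\big(\sqrt{2V(t_0)}-\|X\|\big)$. $\square$

**Lemma 3 (Power dampings).**

*(a) If $\gamma=r/t$ with $r\ge3$, every solution is bounded and $f(X(t))=O(t^{-2})$.*

*(b) If $\gamma=c(1+t)^{-\theta}$ with $c>0$ and $0<\theta<1$, every solution is bounded and $f(X(t))=o(t^{-1-\theta})$.*

*(c) In case (b), let $R>0$ and let $c$ be large enough in terms of $f$ and $R$. Then every solution started from rest with $\|X(0)\|\le R$ satisfies*
$$\|X(t)\|\le\sqrt2R,\qquad f(X(t))\le8cR^2(1+t)^{-1-\theta}\qquad(t\ge0).$$

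*Proof.* For (a), take $\Gamma=t/(r-1)$ and $A=\Gamma^2$.

For (b), put $g=1/\gamma$ and choose $t_0$ such that $0\le\dot g\le1/16$ on $[t_0,\infty)$. Let
$$\Gamma=w\int_t^\infty\frac1w,\qquad A=4g(t_0)^2+\frac12\int_{t_0}^tg.$$
Integration by parts gives $\Gamma=g+w\int_t^\infty\dot g/w$, so $g\le\Gamma\le2g$. Also $A\ge4g^2$, because $8g\dot g\le g/2$. Lemma 2 applies, and (3) gives $\dot V\le-gE/2$. Thus $gE$ is integrable. As $E$ is nonincreasing, $E(t)\int_{t/2}^tg\to0$.

For (c), let $c\ge16$, so that we can take $t_0=0$. Put $\Delta=\max_{\|x\|\le R}f(x)$. For large $c$ we have $V(0)\le4\Delta/c^2+R^2/2\le R^2$. For $t\ge1$, use $A(t)\ge(1+t)^{1+\theta}/(8c)$. For $t\le1$, use $f(X(t))\le\Delta\le2cR^2$, which also holds for large $c$. $\square$

## 3 Analysis of the action with slowly vanishing damping

By Lemma 1(b), it suffices that the curvature along the path decay faster than $\gamma^2$. The distance to the minimizer can decay very slowly, so we bound the curvature in terms of the error.

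### 3.1 The error controls the curvature

The argument compares norms of polynomials on a sublevel set, as is common in the study of convex functions of finite type (Bruna et al., 1988). We do not assume finite type or uniqueness of the minimizer.

**Lemma 4 (Curvature bound).** *Let $f\in\mathcal F_p$, $R>0$ and $0<\nu<1-2/p$. There is $K$ such that*
$$\|\nabla^2f(x)\|\le Kf(x)^\nu\qquad\text{for }\|x\|\le R.$$
*If $f$ is a polynomial, this also holds for $\nu=1-2/p$.*

*Proof.* Choose $M>0$ with $f(x)\le M\|x\|^p$ on the ball $B=\{\|x\|\le R\}$. Fix $x\in B$, a unit vector $v$, and $\delta\in(0,MR^p]$ with $\delta\ge f(x)$. Put $\varrho=(\delta/M)^{1/p}$. The points $x$ and $\pm\varrho v$ lie in the convex set $B\cap\{f\le\delta\}$. Hence, for $0<\ell\le1$, the function
$$F(\sigma,\zeta)=f\big((1-\ell\sigma)x+\ell\zeta\varrho v\big)$$
takes values in $[0,\delta]$ on the triangle $|\zeta|\le\sigma\le1$.

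Let $F_n$ be its Taylor polynomial of degree $n-1\ge2$ at $(0,0)$. On the triangle, $|F-F_n|\le C\ell^n$ with $C=C(f,R,n)$. All norms on bivariate polynomials of degree below $n$ are equivalent, so
$$\ell^2\varrho^2\langle\nabla^2f(x)v,v\rangle=\partial_\zeta^2F_n(0,0)\le C'(\delta+\ell^n).$$
The choice $\ell^n=\delta/(MR^p)$ gives $\|\nabla^2f(x)\|\le C''\delta^{1-2/p-2/n}$. Take $n$ large and let $\delta\downarrow f(x)$. If $f$ is a polynomial and $n>\deg f$, the term $\ell^n$ is absent and we take $\ell=1$. $\square$

### 3.2 Accelerated paths that minimize the action

**Theorem 5 (Minimality with acceleration).** *Let $f\in\mathcal F_p$. Assume $0<\theta<\theta_*$, or that $\theta=\theta_*$ and $f$ is a polynomial. Let $\gamma=c(1+t)^{-\theta}$.*

*(i) For every $c>0$, every solution is eventually minimizing and has $f(X(t))=o(t^{-1-\theta})$.*

*(ii) Let $R>0$, and let $c$ be large enough in terms of $f,R,\theta$. Let $X$ start from rest with $\|X(0)\|\le R$. Then $f(X(t))\le8cR^2(1+t)^{-1-\theta}$. On every $[t_1,t_2]\subset[0,\infty)$, the path $X$ is the unique minimizer of $J$ among the curves with the same endpoints that satisfy*
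$$\|Y(t)\|\le2R,\qquad f(Y(t))\le16cR^2(1+t)^{-1-\theta}.\tag{4}$$
*In particular, it is a strict local minimizer on every such interval.*

*Proof.* Put $\nu=2\theta/(1+\theta)$. This is increasing in $\theta$ and equals $1-2/p$ at $\theta_*$, so Lemma 4 applies. Whenever $\frac{d}{dt}(1/\gamma)\le1/16$, we have $\gamma^2/4+\dot\gamma/2>\gamma^2/8$. This holds for all large $t$, and for all $t\ge0$ if $c\ge16$.

For (ii), Lemma 3(c) gives the rate and shows that $X$ satisfies (4) strictly. Along any curve satisfying (4),
$$\|\nabla^2f(Y(t))\|\le K(16cR^2)^\nu(1+t)^{-2\theta}\le\gamma(t)^2/8$$
once $c$ is large, because $\nu<2$. These curves form a convex set. By Lemma 1(b), $J$ is strictly convex on this set when the endpoints are fixed. Its stationary point $X$ is therefore the unique minimizer.

For (i), Lemmas 3(b) and 4 give $\|\nabla^2f(X(t))\|=o(t^{-2\theta})$. So on each sufficiently late compact interval, the bound $\|\nabla^2f(Y)\|\le\gamma^2/8$ holds in a uniform neighborhood of $X$. The same convexity argument applies there. $\square$

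This is faster than gradient flow on the same class. On $y^{pk}\in\mathcal F_p$, gradient flow has error of order $t^{-pk/(pk-2)}$, so its best exponent over $\mathcal F_p$ is $1$.

### 3.3 Faster rates with few conjugate points

To go faster, we interrupt a constant damping by bursts of weak damping.

**Proposition 6 (Upper bound on the index).** *For each $a\in(a_*,2]$ there is a damping such that, for every polynomial $f\in\mathcal F_p$ and every solution,*
$$f(X(t))=O(t^{-a}),\qquad m(T)=O(T^{a/p}).$$
*For $a=2$, one can take $\gamma=r/t$ with any $r\ge3$.*

*Proof.* Take a nonzero $\phi\in C_c^\infty((0,1))$ with $\phi\ge0$. Scale it so that $|\phi'|\le1/2$ and $24\max\phi^2\le\int\phi$. With $L_j=2^{ja/2}$, define
$$\Gamma(t)=1+\sum_{j\ge0}L_j\,\phi\Big(\frac{t-2^j}{L_j}\Big),\qquad\gamma=\frac{1+\dot\Gamma}\Gamma,\qquad A=7+\int_1^t\Gamma.$$
The bumps have disjoint supports, so $\gamma\ge1/(2\Gamma)$. On $[2^j,2^{j+1}]$ with $j\ge1$, the previous bump gives
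$$A\ge7+\tfrac14L_j^2\textstyle\int\phi\ge7+6L_j^2\max\phi^2\ge3\Gamma^2.$$
On $[1,2]$ we also have $A\ge3\Gamma^2$, since $\max\phi\le1/24$. Lemma 2 applies with $t_0=1$. It shows that solutions are bounded and that $f(X(t))=O(t^{-a})$.

By Lemma 4, the Hessian along the path is $O(2^{-ja(1-2/p)})$ on $[2^j,2^{j+1}]$. By Lemma 1(a), the interval $[2^j,2^j+L_j]$ can be cut into
$$O\big(1+L_j2^{-ja(1/2-1/p)}\big)=O(2^{ja/p})$$
intervals of index zero. On the rest of $[2^j,2^{j+1}]$ we have $\gamma=1$, and Lemma 1(b) gives index zero for large $j$. Summing with (2) proves the claim.

For $\gamma=r/t$, use Lemma 3(a) and the same count with $L_j=2^j$. $\square$

## 4 Analysis of the action with arbitrary damping

### 4.1 A convex valley

Fix an even $p\ge4$ and an integer $k\ge3$. Define
$$f_k(x,y)=(x^2+y^{2k})^{p/2},\qquad a_k=\frac{2pk}{(p+2)k-4}.$$
The polynomial $f_k$ is convex and belongs to $\mathcal F_p$. The exponents satisfy $a_*<a_k<2$ and $a_k\to a_*$.

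Near the origin, the curvature across the valley $x=0$ is much larger than the curvature along it. Moving quickly along the valley requires weak damping, and weak damping creates conjugate points across it.

**Theorem 7 (Lower bound for every damping).** *Let $f=f_k$ and let $\gamma$ be any damping.*

*(i) Almost every solution has the following property. If $f(X(t))=O(t^{-a})$ for some $a\in(a_k,2]$, then*
$$\limsup_{T\to\infty}\frac{\log(1+m(T))}{\log T}\ge\Big(1-\frac1k\Big)\frac ap.\tag{5}$$
*In particular, such a solution is not eventually minimizing.*

*(ii) There is $c_0=c_0(p,k)>0$ with the following property. Given $T\ge1$ and $N\ge0$, put*
$$\eta=c_0\big(T^{a_k}+N^{pk/(k-1)}\big)^{-1/(pk)}.$$
*Suppose $X$ starts from rest at $(x_0,\eta)$ with $|x_0|\le\eta^k$, and $\operatorname{ind}([s,T])\le N$ for all $s\in(0,T)$. Then*
$$f(X(T))\ge\frac{(c_0/2)^{pk}}{T^{a_k}+N^{pk/(k-1)}}.$$

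The initial points in (ii) do not depend on $\gamma$. That bound therefore also covers dampings chosen with knowledge of the loss, the horizon and the initial point.

### 4.2 Progress along the valley creates conjugate points

Write $X=(x,y)$ and set
$$\rho=x^2+y^{2k},\qquad q=p\rho^{p/2-1},\qquad P=-w\dot y.$$
Then $\partial_{xx}f\ge q$, and (1) becomes
$$\frac d{dt}(w\dot x)=-wqx,\qquad\dot P=kwqy^{2k-1}.\tag{6}$$
We measure the energy and the frequency of the motion across the valley by
$$H=\tfrac12\dot x^2+f(X),\qquad\omega=H^{(p-2)/(2p)}.$$
Note that $q\le p\omega^2$.

Call $W=[s,t]\subset(0,\infty)$ an *$\eta$-window*, for $\eta>0$, if $y$ is monotone on $W$ and $\eta/4\le y\le\eta$ there. Define
$$G(W)=\iint_{s\le u\le v\le t}\frac{w(u)}{w(v)}\,q(u)\,du\,dv.$$
Integrating the second equation in (6) twice over an $\eta$-window gives
$$y(s)-y(t)\le P(s)\int_s^t\frac{dv}{w(v)}+k\eta^{2k-1}G(W).\tag{7}$$
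The first term comes from inherited momentum. The next lemma bounds the second.

**Lemma 8 (Progress versus index).** *There is $C=C(p,k)$ such that, for every damping, solution and window,*
$$G(W)\le C\Big(\int_W\omega+\operatorname{ind}(W)^2\Big).$$

*Proof.* All constants in this proof depend only on $p$ and $k$.

*Step 1: reduction to intervals of bounded total damping.* We have $\dot H=-\gamma\dot x^2+kqy^{2k-1}\dot y$ and $qy^{2k}\le pH$. Hence
$$-2\gamma-pk|\dot y/y|\le\dot H/H\le pk|\dot y/y|.$$
On a window, $\int_W|\dot y/y|\le\log4$. So for $u\le v$ in $W$,
$$4^{-pk}\Big(\frac{w(u)}{w(v)}\Big)^2\le\frac{H(v)}{H(u)}\le4^{pk}.\tag{8}$$
The left inequality gives $\omega(u)\le C(w(v)/w(u))^{1-2/p}\omega(v)$, and therefore
$$\frac{w(u)}{w(v)}q(u)\le C\Big(\frac{w(u)}{w(v)}\Big)^{2/p}\omega(u)\omega(v).$$

Cut $W$ into finitely many consecutive intervals $I_j$ with $\int_{I_j}\gamma=1$, except that the integral over the last one may be smaller. Put $z_j=\int_{I_j}\omega$. For $u\le v$ with $u\in I_i$ and $v\in I_j$, we have $w(u)/w(v)\le e^{1-(j-i)}$. Using $2z_iz_j\le z_i^2+z_j^2$, we obtain
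$$G(W)\le C\sum_{i\le j}e^{-2(j-i)/p}z_iz_j\le C'\sum_jz_j^2.\tag{9}$$

*Step 2: the curvature is large on average.* Fix $I=I_j$. Put $\xi=(\max_IH)^{1/p}$ and $\Omega=\xi^{p/2-1}=\max_I\omega$. By (8), with $c_1=4^{-pk}e^{-2}$,
$$c_1\xi^p\le H\le\xi^p,\qquad|x|\le\xi,\qquad|\dot x|\le\sqrt2\,\xi\Omega\qquad\text{on }I.$$
Let $\Lambda=2/\sqrt{c_1}$, and call a subinterval of $I$ of length $\Lambda/\Omega$ a *cell*. By the mean value theorem, each cell contains a time $u$ with $|\dot x(u)|\le2\xi\Omega/\Lambda$. At this time $\frac12\dot x^2\le c_1\xi^p/2$. Thus $f(X(u))\ge c_1\xi^p/2$, which gives $\rho(u)\ge c_2\xi^2$.

If $y(u)^{2k}\ge\rho(u)/2$, then $\rho\ge4^{-2k}c_2\xi^2/2$ on the whole cell. Otherwise $|x(u)|\ge\sqrt{c_2/2}\,\xi$. The bound on $\dot x$ then keeps $|x|$ above half this value on a part of the cell of length at least a constant times $1/\Omega$. In both cases,
$$\int_{\rm cell}q\ge c_3\Omega.$$

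*Step 3: negative directions.* Take $3n$ consecutive cells. Let $\varphi$ increase linearly from $0$ to $1$ on the first $n$, equal $1$ on the next $n$, and decrease linearly to $0$ on the last $n$. Since $\max_Iw\le e\min_Iw$, the variation $h=(\varphi,0)$ satisfies
$$Q_I[h]\le\big(\min_Iw\big)\Big(\frac{2e\Omega}{n\Lambda}-nc_3\Omega\Big).$$
Fix $n=n(p,k)$ so that this is negative. Disjoint blocks of $3n$ cells give $Q_I$-orthogonal negative directions. As $z_j\le|I|\Omega$, we conclude that
$$\operatorname{ind}(I_j)\ge\lfloor c_4z_j\rfloor,\qquad c_4=1/(3n\Lambda).$$
If $c_4z_j<1$, then $z_j^2\le z_j/c_4$. Otherwise $z_j\le2\operatorname{ind}(I_j)/c_4$. Insert these bounds in (9), and use $\sum_j\operatorname{ind}(I_j)\le\operatorname{ind}(W)$ from (2). $\square$

### 4.3 Proof of the lower bound

We will use the identity
$$\frac{pk}{a_k}=2k-2+\frac{k(p-2)}2.\tag{10}$$

**Proof of Theorem 7(ii).** Energy decay gives $H\le f(X(0))\le2^{p/2}\eta^{pk}$, so $\omega\le C\eta^{k(p-2)/2}$. Since $w$ is bounded near $0$, we have $P(0+)=0$. By (6), $y$ decreases as long as it is positive.

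Suppose $y$ first reaches $\eta/2$ at a time $t\le T$. Then $[s,t]$ is an $\eta$-window for every $s\in(0,t)$. Integrating (6) from $0$ and using monotone convergence,
$$\eta/2\le k\eta^{2k-1}\lim_{s\downarrow0}G([s,t]).$$
Lemma 8 and (10) now give
$$1\le C\big(\eta^{pk/a_k}T+\eta^{2k-2}N^2\big)\le C\big(c_0^{pk/a_k}+c_0^{2k-2}\big),$$
with $C=C(p,k)$. This is false for small $c_0$. Hence $y(T)>\eta/2$ and $f(X(T))\ge(\eta/2)^{pk}$. $\square$

For part (i) we must also handle inherited momentum. We show that a fast solution of small index has to coast into $y=0$ with bounded $P$, and that such solutions form a null set. The first step resembles the split into slow and fast stable radial solutions in Villegas (2014), although the argument is different.

**Proof of Theorem 7(i).** Consider a solution that violates the assertion. After slightly lowering $a$, we may assume that $a\in(a_k,2]$ is rational and that
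$$f(X(t))\le Mt^{-a},\qquad m(t)\le Mt^b\qquad(t\ge1)$$
for some $M$ and some $0<b<(1-1/k)a/p$. Constants may now depend on the solution. Solutions with $y\equiv0$ form a null set, so assume $y\not\equiv0$.

*Step 1: the motion across the valley.* We claim that
$$|x(t)|\le Ct^{-a/p},\qquad|\dot x(t)|\le Ct^{-a/2}\qquad(t\ge2).\tag{11}$$
The first bound follows from $|x|^p\le f$. For the second, put $\ell=\frac12t^{a(p-2)/(2p)}\le t/2$. By the mean value theorem, some $u\in[t-\ell,t]$ has $|\dot x(u)|\le Ct^{-a/p}/\ell=2Ct^{-a/2}$. Since $w$ is nondecreasing and $|qx|\le pf^{(p-1)/p}$, Eq. (6) gives
$$|\dot x(t)|\le|\dot x(u)|+C\ell\,t^{-a(p-1)/p}\le C't^{-a/2}.$$
This proves (11), and it follows that $\omega(t)\le Ct^{-a(p-2)/(2p)}$.

*Step 2: the force contributes little on each window.* Let $W=[s,t]\subset[2,\infty)$ be an $\eta$-window with $\eta\le1$. From $(\eta/4)^{pk}\le f(X(t))\le Mt^{-a}$ we get $t\le C\eta^{-pk/a}$. By Lemma 8 and (10),
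$$k\eta^{2k-2}G(W)\le C\eta^{2k-2}\big(t^{1-a(p-2)/(2p)}+t^{2b}\big)\le C'\eta^\kappa,\tag{12}$$
where
$$\kappa=\min\Big\{\frac{pk}{a_k}-\frac{pk}a,\;2k-2-\frac{2bpk}a\Big\}>0.$$

*Step 3: $y$ is eventually monotone.* We know that $y\to0$. Suppose $\dot y(s)=0$ at a large time $s$. Then $y(s)\ne0$, by uniqueness for the linear equation $\ddot y+\gamma\dot y+(kqy^{2k-2})y=0$ with its coefficients frozen along the solution. By symmetry, assume $\eta=y(s)>0$.

By (6), $y$ decreases until it reaches $\eta/2$. On this window, (7) and (12) give $\eta/2\le C\eta^{1+\kappa}$, which is impossible when $\eta$ is small. So $\dot y$ has no zeros at large times. By symmetry again, we may assume that eventually $y$ decreases to $0$, while $P$ is positive and increasing.

*Step 4: $P$ is bounded.* For large $n$, define $t_n$ by $y(t_n)=\eta_n=2^{-n}$ on this final monotone part. Put
$$P_n=P(t_n),\qquad\sigma_n=\int_{t_n}^{t_{n+1}}\frac{dv}{w(v)}.$$
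Applying (7) and (12) on $[t_n,t_{n+1}]$ gives $P_n\sigma_n\ge\eta_n/4$ for large $n$.

The interval $[t_n,t_{n+2}]$ is also an $\eta_n$-window. Restrict the integral defining its $G$ to $u\le t_{n+1}\le v$. Together with (6) and (12), this yields
$$(P_{n+1}-P_n)\sigma_{n+1}\le k\eta_n^{2k-1}G([t_n,t_{n+2}])\le C\eta_n^{1+\kappa}.$$
Dividing by $P_{n+1}\sigma_{n+1}\ge\eta_n/8$, we get
$$1-P_n/P_{n+1}\le8C\,2^{-\kappa n}.$$
The right side is summable, so $P$ is bounded.

Now $y(t)=\int_t^\infty P/w$, and $P$ is eventually between two positive constants. It follows that
$$\tau(t):=\int_t^\infty\frac{dv}{w(v)}<\infty,\qquad y=O(\tau),\qquad w\dot y=O(1).\tag{13}$$

*Step 5: these solutions form a null set.* If $\tau$ is infinite, no such solution exists. Otherwise, for an integer $n\ge2$, let $\mathcal B_{a,n}$ be the closed set of initial data whose solutions satisfy, for all $t\ge n$,
$$|x|\le nt^{-a/p},\qquad|\dot x|\le nt^{-a/2},\qquad|y|\le n\tau,\qquad|w\dot y|\le n.$$
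By (11) and (13), our solution belongs to one of these countably many sets.

In the variables $(X,w\dot X)$, the vector field of (1) is divergence free. Its flow therefore preserves Lebesgue measure. Since $w(1)=1$,
$$|\mathcal B_{a,n}|\le16n^4\,t^{-a/p-a/2}\,w(t)\tau(t)\qquad(t\ge n).$$
Here $a/p+a/2=a/a_*>1$. If $|\mathcal B_{a,n}|>0$, then $1/(w\tau)$ is integrable at infinity. But $1/(w\tau)=-\frac d{dt}\log\tau$ and $\tau\to0$, a contradiction. Thus every $\mathcal B_{a,n}$ is null. $\square$

### 4.4 Consequences for power dampings and for Nesterov's path

**Corollary 9 (Sharp damping threshold).** *Let $c>0$, $0<\theta<1$ and $\gamma=c(1+t)^{-\theta}$. Every solution on every polynomial in $\mathcal F_p$ is eventually minimizing if and only if $\theta\le\theta_*$.*

*Proof.* Sufficiency is Theorem 5(i). If $\theta>\theta_*$, choose $k$ with $a_k<1+\theta$, and combine Lemma 3(b) with Theorem 7(i). $\square$

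**Corollary 10 (Increasing $r$ does not restore minimality).** *Let $\gamma=r/t$ with $r\ge3$, and let $f=f_k$. Then (5) holds with $a=2$ for almost every solution. It also holds for every solution started from rest at $(0,y_0)$ with $y_0\ne0$.*

*Proof.* The first claim follows from Lemma 3(a) and Theorem 7(i).

For the second, note that $x\equiv0$. We use a Pohozaev function, as Morteza and Wright (2026) do for $r=3$:
$$\Pi=t^{r+1}\big(\tfrac12\dot y^2+y^{pk}\big)+\tfrac{r-1}2\,t^ry\dot y,\qquad\dot\Pi=\big(r+1-\tfrac{r-1}2pk\big)t^ry^{pk}.$$
The coefficient in $\dot\Pi$ is negative and $\Pi(0)=0$. So $\Pi$ is negative and nonincreasing for $t>0$. If (5) failed, Steps 1–4 above would give (13), that is, $y=O(t^{1-r})$ and $\dot y=O(t^{-r})$. This forces $\Pi\to0$, a contradiction. $\square$

## 5 Discussion of the main findings and open directions

For convex polynomials whose Hessian vanishes at a minimizer, our upper bounds are as follows.

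| Damping | Error | Conjugate points before time $T$ |
|---|---|---|
| $c(1+t)^{-1/3}$ | $O(t^{-4/3})$ | bounded |
| bursts of Sec. 3.3, $4/3<a\le2$ | $O(t^{-a})$ | $O(T^{a/4})$ |
| $r/t$ with $r\ge3$ | $O(t^{-2})$ | $O(T^{1/2})$ |

Letting $k\to\infty$ in Theorem 7 leads to three conclusions about this class.

1. Minimality allows the exponent $4/3$ and no more. This lies strictly between the exponent $1$ of gradient flow and Nesterov's exponent $2$.
2. The price of exceeding $4/3$ is discontinuous. The optimal growth exponent of the Morse index is $0$ for $a\le4/3$, and it is $a/4>1/3$ for $4/3<a\le2$.
3. Polynomial growth of the index does not require the path to oscillate. For the solutions started from rest in Corollary 10, the inequality $\Pi<0$ gives $y\dot y<0$, so the error decreases monotonically.

**The meaning of minimality.** Theorem 5 does not give a minimum over all curves, and it cannot: on $f_k$, scaling a variation across the valley sends $J$ to $-\infty$. It identifies the path as the unique minimizer among the curves that obey the convergence guarantee (4).

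**The endpoint for smooth losses.** On the whole class $\mathcal F_p$ we reach every exponent below $a_*$. We do not know whether $a_*$ itself is attained on all nonpolynomial losses.

**Other dynamics.** Our results concern continuous time, the Euclidean metric and scalar nonnegative damping. Matrix-valued damping could treat the two directions of the valley differently. It would be interesting to find the corresponding exponents for such dynamics and for non-Euclidean Bregman Lagrangians.

## 6 Conclusion

Vanishing curvature reconciles action minimization with part of Nesterov's acceleration. Among dissipative Euclidean momentum flows on smooth convex losses that are flat to even order $p\ge4$, the supremum of the rate exponents compatible with eventual local minimality is $2p/(p+2)$. When only the Hessian is assumed to vanish, this is $4/3$. On polynomials it is attained by a damping of order $t^{-1/3}$.
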